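# Learning Regularized Equilibrium Play in Two-Player Games without Search or Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-play without look-ahead search sees only the positions that its own policy reaches. We study when such data suffices to learn a two-player zero-sum game with general function approximation. Consider any Markov game of length $H$ with outcome in $[-1,1]$, possibly with chance and simultaneous moves, and regularize both players toward reference policies with Kullback-Leibler coefficient $\alpha\le1$. Assume only that a finite class $\mathcal F$ contains the regularized equilibrium action-value function. We give a model-free algorithm that plays $O(H^2\alpha^{-2}e^{2/\alpha}\log|\mathcal F|/\varepsilon)$ games from the initial state. It learns the equilibrium value, and the equilibrium distribution over plays in Hellinger distance, to expected squared error $O(\varepsilon)$. It needs no resets, exploration bonuses, coverage, or Bellman completeness. In the worst case, no learner with arbitrary simulator access improves this bound by more than a polynomial in $H$, $1/\alpha$, and $\log(1/\varepsilon)$. The same exponent is attained by least squares on a replay buffer under completeness and, non-constructively and for the distribution over plays, under realizability of the policy alone. These bounds concern samples rather than computation. We also prove that no such bound holds for the regularized duality gap.

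## 1. Introduction

The strongest agents for board games, such as AlphaZero (Silver et al., 2018), are trained with tree search, which multiplies the number of simulator calls per move. Ota et al. (2026) recently showed that a regularized model-free agent, KLENT, learns several board games as efficiently or more efficiently with no search during training. They attribute part of this success to entropy regularization, which sustains exploration and limits the effect of meeting unfamiliar opponents. Their convergence proof for finite-length games proceeds state by state, so it does not address games in which almost no state is ever visited.

General theory gives reasons for doubt in that regime. Without regularization, a class containing the optimal action-value function can still require a number of samples exponential in the horizon (Krishnamurthy et al., 2016; Weisz et al., 2021). Regularization has no obvious effect on this obstacle when there are two players. Their penalties have opposite signs and can cancel, so equilibrium play can follow lines that are exponentially unlikely under the reference policies (Section 6.2). This leads to our question: *If the function class can represent the regularized equilibrium, is the data from self-play enough to learn it, or is search needed?*

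We show that self-play is enough. The cost is exponential in $1/\alpha$ but polynomial in the length of the game, and the exponent is the best possible even with search. The reason is that a wrong critic always makes errors on positions that both its own self-play and the unknown equilibrium reach.

Our contributions, for finite-horizon games with outcome in $[-1,1]$ and $\alpha\le 1$, are as follows.

> 1. We bound the distance from equilibrium play of any bounded critic by its Bellman error under its own self-play (Theorem 5.1).
> 2. We prove that search-free self-play learns equilibrium play with $e^{2/\alpha}\,\mathrm{poly}(H/\alpha)\log|\mathcal F|/\varepsilon$ games under action-value realizability alone (Theorem 5.2). We give counterparts for policy realizability and for regression on a replay buffer (Theorems 5.3 and 5.4).
> 3. We prove a worst-case lower bound with the same exponent for learners that search (Theorem 5.6).
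> 4. We derive guarantees against unseen opponents and for the unregularized value, and show that the regularized duality gap is harder to control (Section 6).

Our critics include the regularization terms in the return. KLENT's critic omits them, so its fixed point differs from the equilibrium studied here. Corollary 5.5 covers KLENT's policy update when it is paired with regularized value targets.

## 2. Problem Setting

**Games.** A game has finite layers of states $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{H+1}$. At a nonterminal state $s$, the maximizer and the minimizer choose actions $u=(a,b)$ from finite sets. The next state is drawn from an unknown kernel $P(\cdot|s,u)$. Each terminal state carries a known label $R\in[-1,1]$, so unknown outcomes are part of the last transition. Shorter games are padded. A game is *turn-based* if at every state one player has a single action.

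Fix full-support Markov reference policies $\mu_{\rm ref},\nu_{\rm ref}$ and $\alpha\in(0,1]$. For possibly history-dependent policies $(\mu,\nu)$, define
$$J(\mu,\nu)=\mathbb E_{\mu,\nu}[R]-\alpha K_+(\mu,\nu)+\alpha K_-(\mu,\nu).$$
Here $K_+=\mathbb E_{\mu,\nu}\sum_hD_{\rm KL}(\mu\|\mu_{\rm ref})$ sums the divergence over the steps of the game, and $K_-$ is the same sum for $\nu$. Uniform references give entropy regularization, with entropy measured relative to its maximum.

**Critics.** A *critic* is a function $f(s,u)\in[-1,1]$. At a nonterminal state, let
$$V_f(s)=\max_\mu\min_\nu\Big\{\mathbb E_{u\sim\mu\otimes\nu}f(s,u)-\alpha D_{\rm KL}(\mu\|\mu_{\rm ref})+\alpha D_{\rm KL}(\nu\|\nu_{\rm ref})\Big\},\tag{1}$$
and let $\pi_f=\mu_f\otimes\nu_f$ be the unique saddle point. At terminal states put $V_f=R$. Either player can use the reference policy, so $|V_f|\le1$. The Bellman operator and residual are
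$$\mathcal Tf(s,u)=\mathbb E_{s'\sim P(\cdot|s,u)}V_f(s'),\qquad \Delta_f=f-\mathcal Tf .$$
The unique critic with zero residual is $Q^*$. Its policy $\pi^*=(\mu^*,\nu^*)$ is a saddle point of $J$, with value $V^*(s_1)$.

**Error.** Let $P_\pi$ be the law of a complete play under $\pi$, and write $P_f=P_{\pi_f}$ and $P^*=P_{\pi^*}$. With $\mathrm{Hel}^2(P,P')=1-\sum_\tau\sqrt{P(\tau)P'(\tau)}$, define
$$D(f,g)=\mathrm{Hel}^2(P_f,P_g)+\frac{(V_f(s_1)-V_g(s_1))^2}{8\alpha^2},\qquad D(f)=D(f,Q^*).$$
The square root of $D$ satisfies the triangle inequality.

Let $\mathcal X_h$ be the set of histories $x=(s_1,u_1,\dots,s_h,u_h)$. Let $p_f$ be the law of the first $h$ steps under $P_f$, with $h$ uniform on $\{1,\dots,H\}$. We write $p(\varphi)=\sum_xp(x)\varphi(x)$, and evaluate functions of $(s,u)$ at the last pair of $x$. Throughout,
$$\kappa=He^{1/\alpha}/\alpha .$$

**Simulator access.** A *search-free* learner only plays complete games from $s_1$, with one simulator call per move. A learner *with search* may sample $P(\cdot|s,u)$ at any adaptively chosen pair, which includes every form of tree search.

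## 3. Related Work

### 3.1 Regularized Policy Optimization

Updates that combine reverse-KL and entropy terms were analyzed by Vieillard et al. (2020), Sokota et al. (2023), and Ota et al. (2026). On the statistical side, Zhao et al. (2025) obtain logarithmic regret for KL-regularized single-agent learning using optimism and an eluder dimension. Wu et al. (2025) show that greedy sampling suffices in contextual bandits at a cost exponential in $1/\alpha$, and Wang et al. (2026) remove the eluder dimension in that setting. Wu et al. use a bounded likelihood ratio between regularized policies and the reference. Over $H$ moves that ratio can be exponential in $H$, and our analysis does not use it.

### 3.2 Self-Play RL with Function Approximation

Jin et al. (2022) learn Markov games with general function classes under completeness and eluder-type conditions. For KL-regularized Markov games, the closest results are those of Nayak et al. (2025) and Chen et al. (2026). The former use optimistic bonuses with linear structure. The latter analyze offline fitted Q-iteration under completeness and unilateral concentrability. Both bound the duality gap and have no factor $e^{2/\alpha}$. We remove the structural and coverage assumptions, and show that the exponential factor and a different error measure are then needed.

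For single-agent problems, Mhammedi et al. (2024) use resets to learn under action-value realizability and coverability. To our knowledge, no earlier guarantee for regularized multi-step games is polynomial in $H$ under realizability alone, with or without resets.

Several of our tools have precedents. Weighted Bellman-error tests appear in Amortila et al. (2024). Our replay argument adapts the coverability potential of Xie et al. (2023). Theorem 5.3 uses the information ratio of Russo and Van Roy (2016), with minimax duality and convex model classes as in Bubeck et al. (2015) and Foster et al. (2022). The new ingredient that lets these tools work without structural assumptions is Lemma A.2.

## 4. Search-Free Regularized Self-Play

### 4.1 Policy Rule

Given a critic $f$, both sides play $\pi_f$. At a turn-based state this policy is
$$\pi_f(u|s)=\pi_{\rm ref}(u|s)\exp\big(\sigma(s)(f(s,u)-V_f(s))/\alpha\big),\tag{2}$$
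where $\pi_{\rm ref}=\mu_{\rm ref}\otimes\nu_{\rm ref}$, and $\sigma=+1$ for the maximizer and $-1$ for the minimizer. At a simultaneous-move state it is the solution of the matrix game (1). Neither case requires a simulator call.

### 4.2 Learning the Action-Value Function

In a game with chance, the squared temporal-difference error is a biased estimate of $\Delta_f^2$. A learner with resets can remove the bias by sampling the same transition twice. We instead compare two critics through a statistic that is linear in their errors.

For a play $\tau$ generated by $\pi_f$ and another critic $g$, let
$$\widehat\Delta_{f,h}=f(s_h,u_h)-V_f(s_{h+1}),\qquad L_h=\prod_{j\le h}\frac{\pi_g(u_j|s_j)}{\pi_f(u_j|s_j)} .$$
The score of $g$ against $f$ is
$$X(g,f,\tau)=\sum_{h=1}^H\Big(1+\frac hH\Big)\sqrt{L_h}\;\sinh\!\Big(\frac{(f-g)(s_h,u_h)}{2\alpha}\Big)\frac{\widehat\Delta_{f,h}+\widehat\Delta_{g,h}}{2\alpha}.\tag{3}$$
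Its mean is antisymmetric in $f$ and $g$. We will show that $Q^*$ scores at least $D(f)$ on average against every $f$.

### 4.3 Algorithm

> **Algorithm 1: Self-play with exponential weights**
>
> 1. Let $w_1$ be uniform on $\mathcal F$, and let $\eta=1/(720\kappa^2)$.
> 2. For $k=1,2,\dots$:
>    - Draw $f_k\sim w_k$.
>    - Play one game $\tau_k$ from $s_1$ with $\pi_{f_k}$ on both sides.
>    - Set $w_{k+1}(g)\propto w_k(g)\exp\big(\mathrm{clip}_{[-1,1]}(\eta X(g,f_k,\tau_k))\big)$ for all $g\in\mathcal F$.

The algorithm evaluates critics only at visited states and uses each game once. Its running time per game is linear in $|\mathcal F|$.

## 5. Theoretical Analysis

Section 5.1 treats learning under realizability, Section 5.2 treats regression, and Section 5.3 gives the lower bound. All proofs are in the appendix.

### 5.1 Learning under Realizability

Errors of a critic in positions that it does not reach cannot mislead it about equilibrium play.

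**Theorem 5.1.** *In every game, every critic satisfies $D(f)\le\kappa^2\,p_f(\Delta_f^2)$.*

The proof follows the difference $f-Q^*$ under the measure $\sqrt{P_fP^*}$. Under this measure the hyperbolic cosine of the scaled difference can decrease only through Bellman errors, whether the next move belongs to a player or to chance. The same argument bounds the second moment of (3) in terms of the mean scores of $Q^*$, which gives our main result.

**Theorem 5.2.** *Let $\mathcal F$ be a finite class of critics and $\xi=\min_{f\in\mathcal F}\|f-Q^*\|_\infty$. For every $T$, Algorithm 1 satisfies*
$$\mathbb E\sum_{k=1}^TD(f_k)\le\frac{H^2e^{2/\alpha}}{\alpha^2}\big(2880\log|\mathcal F|+72\,\xi^2T\big).$$

Suppose $Q^*\in\mathcal F$. Then the expected total error over an infinite run is finite, so $D(f_k)\to0$ almost surely. A uniformly chosen iterate has expected error at most $\varepsilon$ once $T\ge2880\kappa^2\log|\mathcal F|/\varepsilon$. The numbers of states and actions do not appear. An infinite realizable class can be replaced by a sup-norm net at scale of order $\sqrt\varepsilon/\kappa$.

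For the distribution over plays, even the values need not be representable.

**Theorem 5.3.** *Let $\Pi$ be a finite set of at least two Markov policy pairs. For every $T$, there is a randomized search-free learner whose policies $\pi_1,\dots,\pi_T$ satisfy, in every game with $\pi^*\in\Pi$,*
$$\mathbb E\sum_{k=1}^T\mathrm{Hel}^2(P_{\pi_k},P^*)\le\frac{3He^{2/\alpha}}{\alpha^2}\log|\Pi| .$$

This is an existence result. The learner uses history-dependent policies and solves hypothetical games internally, although it calls the simulator only to play from $s_1$.

### 5.2 Regression on a Replay Buffer

Theorem 5.1 needs a small error under the policy of the current critic. Regression controls the error only under earlier policies. That weaker control is sufficient, however the critics are produced.

**Theorem 5.4.** *Let $f_1,\dots,f_T$ be critics with $\sum_{j<k}p_{f_j}(\Delta_{f_k}^2)\le\Lambda$ for all $k\le T$. Then*
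$$\sum_{k=1}^TD(f_k)\le3\kappa^2(\Lambda+8)(1+\log T)^2.\tag{4}$$

**Corollary 5.5.**

*(a) Least squares. Let $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ be a layerwise class of critics with $|\mathcal F_h|\le M$, and assume completeness: $\mathcal T\mathcal F\subseteq\mathcal F$. Before game $k$, fit $f_k$ backward in $h$, by least squares over all earlier games with targets $V_{f_k}(s_{h+1})$. Then play $\pi_{f_k}$. With probability at least $1-\delta$, (4) holds for all $T$ with $\Lambda=16\log(HM^2/\delta)$.*

*(b) KLENT's policy update. In a turn-based game, let $\beta\ge0$, $\pi_0=\pi_{\rm ref}$, and let $Q_1,Q_2,\dots$ be critics. Define*
$$\pi_k(u|s)=\frac1{Z_k(s)}\exp\Big(\frac{\sigma(s)Q_k(s,u)+\beta\log\pi_{k-1}(u|s)+\alpha\log\pi_{\rm ref}(u|s)}{\alpha+\beta}\Big).$$
*Then $\pi_k=\pi_{f_k}$, where $f_0=0$ and $f_k=(\beta f_{k-1}+\alpha Q_k)/(\alpha+\beta)$. Put $U_k=\sigma(\alpha+\beta)\log Z_k$, with $U_k=R$ at terminal states, and $\epsilon_k(s,u)=Q_k(s,u)-\mathbb E[U_k(s')|s,u]$. If $\sum_{j<k}p_{f_j}(\epsilon_k^2)\le\Lambda_0$ for all $k\le T$, then (4) holds with $\Lambda=\Lambda_0+4\beta/\alpha$.*

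The fitting step in (a) is the one analyzed offline by Chen et al. (2026). When it is run on its own self-play data, it learns equilibrium play with no concentrability assumption.

### 5.3 A Lower Bound for Learners with Search

**Theorem 5.6.** *Let $\alpha\le1/2$, $\varepsilon\le1/100$, and let $d\ge1$ be an integer. There is a family of games whose functions $Q^*$ form a class with $\log|\mathcal F|\le d\log(e^{2/\alpha}/\varepsilon)$, with the following property. Every learner with search that makes at most $d\,e^{2/\alpha}/(272\varepsilon)$ calls outputs, on some game in the family, a policy $\pi$ with $\mathbb E\,\mathrm{Hel}^2(P_\pi,P^*)>\varepsilon$.*

Together with Theorem 5.2, this shows that the worst-case number of simulator calls is
$$e^{2/\alpha}\log|\mathcal F|/\varepsilon$$
both with and without search, up to factors polynomial in $H$, $1/\alpha$, and $\log(1/\varepsilon)$. The hard instances are a standard construction with one player and one move. Thus an opponent, chance, a long horizon, and the loss of resets together cost only a polynomial factor in the worst case. Search may still help much more in a particular game.

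## 6. Consequences for Game Playing

### 6.1 Unseen Opponents

The exact equilibrium guarantees $J(\mu^*,\nu)\ge V^*(s_1)$, which is a lower bound on its expected outcome against any opponent. A policy that is accurate in self-play inherits this lower bound.

**Proposition 6.1.** *Let $\pi=(\mu,\nu')$ satisfy $\mathrm{Hel}^2(P_\pi,P^*)\le\varepsilon$. For every history-dependent opponent $\nu$,*
$$\mathbb E_{\mu,\nu}[R]\ge V^*(s_1)+\alpha\big(K_+(\mu^*,\nu)-K_-(\mu^*,\nu)\big)-2\alpha e^{2/\alpha}\sqrt\varepsilon .$$
*The symmetric statement holds for the minimizer.*

The left side is the actual outcome. The regularized duality gap also charges $\mu$ for its own KL penalty in rare positions, and this makes it harder to control.

**Proposition 6.2.** *Let $\alpha=1/\ell$ for an integer $\ell\ge9$. There is a family of turn-based games with $H=\ell+1$, realized by a class with $\log|\mathcal F|\le\ell^2/4$, with the following property. Every learner with search that makes at most $\lfloor e^{\ell^2/4}\rfloor/8$ calls outputs, on some game and with probability at least $3/8$, a policy $\mu$ with*
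$$V^*(s_1)-\min_\nu J(\mu,\nu)\ge2^{-\ell}/(32\ell).$$

Hence realizability alone gives no bound of the form $e^{O(1/\alpha)}\mathrm{poly}(H,\log|\mathcal F|,1/\varepsilon)$ for the regularized duality gap.

### 6.2 The Unregularized Game

Define the *net cost* of a maximizer policy $\mu$ as $\sup_\nu[K_+(\mu,\nu)-K_-(\mu,\nu)]$, and symmetrically for the minimizer. It measures how much more information the policy uses than its opponent does. Let $v$ be the minimax value of the unregularized game.

**Corollary 6.3.** *Suppose each player has a minimax-optimal policy of net cost at most $W\ge0$, and $Q^*\in\mathcal F$ with $|\mathcal F|\ge2$. After $O(\kappa^2\log|\mathcal F|)$ games, a uniformly chosen iterate $f$ of Algorithm 1 satisfies $|V_f(s_1)-v|<\alpha(W+1)$ with probability at least $3/4$. In particular, if $v\in\{-1,1\}$ and $\alpha=1/(W+1)$, the winner is identified with $O(H^2(W+1)^2e^{2W}\log|\mathcal F|)$ games.*

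For a deterministic turn-based game with outcomes $\pm1$, one may take $W=\log\rho(s_1)$, where $\rho=1$ at terminal states and
$$\frac1{\rho(s)}=\sum_{u\text{ winning}}\frac{\pi_{\rm ref}(u|s)}{\rho(su)}\ \ \text{(winner to move)},\qquad\rho(s)=\sum_u\pi_{\rm ref}(u|s)\rho(su)\ \ \text{(loser to move)}.$$
Here $su$ is the successor state. These are the parallel and series laws for resistors. Jeffery and Kimmel (2017) use such effective resistances to bound the quantum query complexity of game trees.

**Example.** Two players alternately write the bits of a word of even length $H$. The first player to deviate from a secret word $w$ loses, and the first player to move wins if nobody deviates. The outcome is revealed only at the end. Here $\rho(s_1)=H/2+1$, so $\alpha=1/(1+\log\rho(s_1))$ and the class of all $2^H$ candidate critics give a bound polynomial in $H$.

At this $\alpha$, the critic for each word plays that word with probability at least $1/(H+2)$. Any single distribution that dominates all these laws up to a factor $C$ therefore needs $C\ge2^H/(H+2)$. Both the coverability of the class and the concentrability of uniform play are exponential in $H$.

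## 7. Conclusions

We have shown that realizability alone lets search-free self-play learn regularized equilibrium play in finite-horizon zero-sum Markov games with bounded outcomes. The worst-case cost has the same factor $e^{2/\alpha}$ with and without search.

The main limitation is that this factor is astronomical at the value $\alpha=0.03$ used by Ota et al. (2026). By Theorem 5.6, an explanation of efficiency at that temperature must use more than realizability. We have not analyzed $\lambda$-returns or unregularized value targets, which KLENT uses and which outperformed an entropy-in-return variant in those experiments. Finally, our regression-based guarantee needs completeness, and we do not know the optimal dependence on $H$.

# Appendix

# Part I: Upper Bounds

## A. Comparing Two Critics

Fix a state, and let $j_f(\mu,\nu)$ be the objective in (1). The Gibbs variational formula shows that $\mu_f,\nu_f$ have full support and
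$$j_f(\mu_f,\nu)=V_f+\alpha D_{\rm KL}(\nu\|\nu_f),\qquad j_f(\mu,\nu_f)=V_f-\alpha D_{\rm KL}(\mu\|\mu_f).\tag{5}$$

**Lemma A.1.** *For critics $f,g$ and a nonterminal state $s$,*
$$\cosh\frac{V_f(s)-V_g(s)}{2\alpha}\le\sum_u\sqrt{\pi_f(u|s)\pi_g(u|s)}\,\cosh\frac{(f-g)(s,u)}{2\alpha}.$$

*Proof.* Let $m=\mu_f\otimes\nu_g$. Since $j_f(\mu_f,\nu_g)-j_g(\mu_f,\nu_g)=\mathbb E_m[f-g]$, (5) gives
$$\frac{V_f-V_g}{2\alpha}=\frac{\mathbb E_m[f-g]}{2\alpha}-\frac{D_{\rm KL}(\mu_f\|\mu_g)+D_{\rm KL}(\nu_g\|\nu_f)}2=\mathbb E_m\log\frac{\sqrt{\pi_f\pi_g}\,e^{(f-g)/(2\alpha)}}m .$$
By Jensen's inequality, $e^{(V_f-V_g)/(2\alpha)}\le\sum_u\sqrt{\pi_f\pi_g}\,e^{(f-g)/(2\alpha)}$. Exchange $f$ and $g$, and average the two inequalities. ∎

Define a linear functional and an error measure by
$$B_{f,g}(\varphi)=\frac1{2\alpha}\sum_{h=1}^H(H+h)\sum_{x\in\mathcal X_h}\sqrt{p_fp_g}\,\sinh\!\Big(\frac{f-g}{2\alpha}\Big)\varphi,\qquad\mathcal E(f,g)=B_{f,g}(\Delta_f-\Delta_g).$$
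Note that $B_{g,f}=-B_{f,g}$. By data processing,
$$\sum_x(\sqrt{p_f}-\sqrt{p_g})^2\le2\,\mathrm{Hel}^2(P_f,P_g)\le2D(f,g).\tag{6}$$

**Lemma A.2.** *Let $f,g$ be critics, $z=(f-g)/2$, and $\mathcal E=\mathcal E(f,g)$. Then:*

1. $D(f,g)\le\mathcal E$.
2. $p_f(z^2)+p_g(z^2)\le4\mathcal E$.
3. *For every $\varphi$,* $\ |B_{f,g}(\varphi)|\le\frac\kappa2\sum_x\sqrt{p_fp_g}\,|z\varphi|\le\kappa\sqrt{\mathcal E\,p_f(\varphi^2)}$.

*Proof.* **Step 1: One move.** Put $y=z/\alpha$, $Y=(V_f-V_g)/(2\alpha)$, and $\gamma=H\sqrt{p_fp_g}$. Both policies face the same kernel, so
$$\gamma(x,s',u')=\gamma(x)P(s'|x)\sqrt{\pi_f(u'|s')\pi_g(u'|s')}.$$
In particular, the mass $\gamma(\mathcal X_h)$ is nonincreasing in $h$. For $h\le H$, define
$$C_h=\sum_{\mathcal X_h}\gamma\cosh y,\qquad E_h=\sum_{\mathcal X_h}\gamma\,\frac{\Delta_f-\Delta_g}{2\alpha}\sinh y,$$
and let $C_{H+1}=\gamma(\mathcal X_H)=1-\mathrm{Hel}^2(P_f,P_g)$.

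We have $y-(\Delta_f-\Delta_g)/(2\alpha)=\mathbb E[Y(s')|x]$. The tangent-line inequality and Jensen's inequality give
$$\cosh y-\frac{\Delta_f-\Delta_g}{2\alpha}\sinh y\le\cosh\mathbb E[Y(s')|x]\le\mathbb E[\cosh Y(s')|x].$$
Sum against $\gamma$. Use Lemma A.1 when $h<H$, and $Y=0$ at terminal states when $h=H$. This yields $C_h-E_h\le C_{h+1}$.

**Step 2: Tail sums.** Let $G_h=\sum_{j\ge h}E_j$, so that $G_h\ge C_h-C_{H+1}$. Lemma A.1 at $s_1$ and the inequality $\cosh t\ge1+t^2/2$ give $G_1\ge D(f,g)$. Since $C_{H+1}\le\gamma(\mathcal X_h)$ and $\alpha\le1$,
$$G_h\ge\sum_{\mathcal X_h}\gamma(\cosh y-1)\ge\tfrac12\sum_{\mathcal X_h}\gamma z^2 .$$
Therefore
$$\mathcal E=\sum_h\Big(1+\frac hH\Big)E_h=G_1+\frac1H\sum_hG_h\ge D(f,g)+\frac12\sum_x\sqrt{p_fp_g}\,z^2.\tag{7}$$

**Step 3: The three claims.** Claim 1 follows from (7). For claim 2, write $p_f+p_g=2\sqrt{p_fp_g}+(\sqrt{p_f}-\sqrt{p_g})^2$, and use $|z|\le1$, (6), and (7). For claim 3, convexity gives
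$$|\sinh(z/\alpha)|\le|z|\sinh(1/\alpha)\le|z|e^{1/\alpha}/2,\tag{8}$$
which proves the first inequality. The second follows from Cauchy–Schwarz and $p_g(z^2)\le4\mathcal E$. ∎

**Proof of Theorem 5.1.** Take $g=Q^*$. Claim 3 gives $\mathcal E=B_{f,Q^*}(\Delta_f)\le\kappa\sqrt{\mathcal E\,p_f(\Delta_f^2)}$. Hence $D(f)\le\mathcal E\le\kappa^2p_f(\Delta_f^2)$. ∎

## B. Proof of Theorem 5.2

Fix $g^\circ\in\mathcal F$ with $\|g^\circ-Q^*\|_\infty=\xi$. The map $f\mapsto V_f$ is 1-Lipschitz in the sup norm, so $|\Delta_{g^\circ}|\le2\xi$. Write $\mathcal E(f)=\mathcal E(f,g^\circ)$, $z_f=(f-g^\circ)/2$, and $q=p_{g^\circ}$. Note that $\mathcal E(g^\circ)=0$.

**Step 1: Mean of the score.** For $x\in\mathcal X_h$, we have $Hp_f(x)\sqrt{L_h}=H\sqrt{p_f(x)p_g(x)}$ and $\mathbb E[\widehat\Delta_{f,h}|x]=\Delta_f(x)$, and likewise for $g$. Thus
$$\mathbb E_{\tau\sim P_f}X(g,f,\tau)=B_{f,g}(\Delta_f+\Delta_g).\tag{9}$$
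This expression is antisymmetric in $f,g$. For $g=g^\circ$, Lemma A.2(3) bounds it below:
$$\mathcal E(f)+2B_{f,g^\circ}(\Delta_{g^\circ})\ge\mathcal E(f)-4\kappa\xi\sqrt{\mathcal E(f)}\ge\tfrac34\mathcal E(f)-16\kappa^2\xi^2.\tag{10}$$

**Step 2: Second moment.** Let $z=(f-g)/2=z_f-z_g$, which lies in $[-1,1]$. By (8) and $|\widehat\Delta_{f,h}+\widehat\Delta_{g,h}|\le4$, the $h$-th term of (3) has absolute value at most $2\alpha^{-1}e^{1/\alpha}\sqrt{L_h}\,|z|$. Cauchy–Schwarz and a change of measure give $\mathbb E_{P_f}X^2\le4\kappa^2p_g(z^2)$.

Next use $p_g\le2q+2(\sqrt{p_g}-\sqrt q)^2$, (6), and Lemma A.2:
$$p_g(z^2)\le4q(z_f^2)+4q(z_g^2)+4D(g,g^\circ)\le16\mathcal E(f)+20\mathcal E(g).$$
Hence
$$\mathbb E_{\tau\sim P_f}X(g,f,\tau)^2\le80\kappa^2\big(\mathcal E(f)+\mathcal E(g)\big).\tag{11}$$

**Step 3: The weight of $g^\circ$.** For all real $t$, $\mathrm{clip}(t)\ge t-t^2/4$ and $e^{\mathrm{clip}(t)}\le1+t+t^2$. With $X_g=X(g,f_k,\tau_k)$, it follows that
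$$\log\frac{w_{k+1}(g^\circ)}{w_k(g^\circ)}\ge\eta X_{g^\circ}-\frac{\eta^2}4X_{g^\circ}^2-\sum_gw_k(g)\big(\eta X_g+\eta^2X_g^2\big).$$
Condition on the past, and let $m_k=\sum_fw_k(f)\mathcal E(f)$. Because $f_k\sim w_k$ and (9) is antisymmetric, $\sum_gw_k(g)X_g$ has mean zero. By (10) and (11), the right side has conditional mean at least
$$\eta\big(\tfrac34m_k-16\kappa^2\xi^2\big)-(20+160)\eta^2\kappa^2m_k=\eta\big(\tfrac12m_k-16\kappa^2\xi^2\big).$$
The left sides sum to at most $\log|\mathcal F|$. Therefore
$$\mathbb E\sum_{k\le T}\mathcal E(f_k)\le1440\kappa^2\log|\mathcal F|+32\kappa^2\xi^2T .$$
Finally, Lemma A.2(1) and Theorem 5.1 give $D(f_k)\le2D(f_k,g^\circ)+2D(g^\circ)\le2\mathcal E(f_k)+8\kappa^2\xi^2$. ∎

## C. Proof of Theorem 5.3

Let $\mathcal P$ be the set of kernels with $\pi^*\in\Pi$, which we may assume is nonempty. The saddle point in (1) is unique and hence continuous in $f$. By backward induction $\pi^*$ is continuous in the kernel, so $\mathcal P$ is compact.

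**Step 1: Mixtures of games.** For a kernel $P$ and a history $x$, let $c_P(x)$ be the product of the transition probabilities along $x$. A probability measure $\lambda$ on $\mathcal P$ defines a game whose states are histories, with weights $c_\lambda(x)=\int c_P(x)\,d\lambda$. Transitions after histories of weight zero are chosen arbitrarily.

Suppose $\lambda$-almost every kernel has the same equilibrium $\pi$. We claim that $\pi$ is the equilibrium of the mixture at all histories of positive weight. On these histories define
$$\widetilde Q(x)=\frac1{c_\lambda(x)}\int c_P(x)Q_P^*(x)\,d\lambda .$$
The weights do not depend on the last action of $x$. The objective in (1) is affine in $f$, so an average of matrices with a common saddle point has the same saddle point and the averaged value. Hence $\pi_{\widetilde Q}=\pi$, and
$$\sum_{s'}\frac{c_\lambda(x,s')}{c_\lambda(x)}V_{\widetilde Q}(x,s')=\frac1{c_\lambda(x)}\int\sum_{s'}c_P(x,s')V_P^*(s')\,d\lambda=\widetilde Q(x).$$
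This is the Bellman equation of the mixture, which proves the claim.

**Step 2: A Bayesian learner.** Fix a prior on $\mathcal P$, and let $\lambda$ be the posterior before some game. The learner plays $\pi_f$, where $f$ is the equilibrium critic of the mixture $c_\lambda$. Let $\lambda_\pi$ be $\lambda$ conditioned on $\pi^*=\pi$, and let $w_\pi$ be the posterior probability of this event.

Write $\pi(\tau)$ for the product of the action probabilities along $\tau$. Given $\pi^*=\pi$, the loss
$$\mathrm{Hel}^2=1-\sum_\tau c_P(\tau)\sqrt{\pi_f(\tau)\pi(\tau)}$$
is affine in $c_P$. Its conditional mean is therefore the loss in the game $c_{\lambda_\pi}$, whose equilibrium is $\pi$ by Step 1.

In that game, $\Delta_f(x)$ is the difference between the means of $V_f$ under $c_\lambda(\cdot|x)$ and $c_{\lambda_\pi}(\cdot|x)$. Pinsker's inequality gives $\Delta_f(x)^2\le2D_{\rm KL}(c_{\lambda_\pi}(\cdot|x)\|c_\lambda(\cdot|x))$. By Theorem 5.1 and the chain rule, the posterior mean loss is at most
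$$\frac{2\kappa^2}H\sum_\pi w_\pi D_{\rm KL}\big(c_{\lambda_\pi}\pi_f\,\|\,c_\lambda\pi_f\big)=\frac{2\kappa^2}HI_\lambda(\pi^*;\tau),$$
where $I_\lambda$ is mutual information under the posterior. These informations have expected sum at most $\log|\Pi|$. So every prior admits a deterministic learner with Bayes risk at most $2\kappa^2H^{-1}\log|\Pi|$.

**Step 3: Removing the prior.** There are finitely many possible records of $T$ games, so the risk of a deterministic learner is a continuous function on $\mathcal P$. Let $\mathcal C$ be the convex hull of these functions, and let $b=3\kappa^2H^{-1}\log|\Pi|$.

Suppose $\mathcal C$ is disjoint from the open convex set $\mathcal U=\{\varphi\in C(\mathcal P):\max\varphi<b\}$. By the Hahn–Banach theorem, a nonzero continuous linear functional is no larger on $\mathcal U$ than on $\mathcal C$. It is positive because $\mathcal U$ is closed under subtracting nonnegative functions. By the Riesz representation theorem, it normalizes to a prior under which every learner has risk at least $b$. This contradicts Step 2. Hence some finite mixture of deterministic learners has risk below $b$ on all of $\mathcal P$. ∎

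## D. Replay Buffers

**Proof of Theorem 5.4.** Write $p_k=p_{f_k}$, $q=p_{Q^*}$, $\Delta_k=\Delta_{f_k}$, $z_k=(f_k-Q^*)/2$, and $\mathcal E_k=\mathcal E(f_k,Q^*)$. Define
$$S=\sum_{k\le T}\mathcal E_k,\qquad N_k=\sum_{j\le k}p_j,\qquad Z=\sum_{j\le T}(\sqrt{p_j}-\sqrt q)^2 .$$
By (6) and Lemma A.2(1), $\|Z\|_1\le2S$. Let $\zeta=Z/\|Z\|_1$, or any probability measure if $Z=0$. Put $\Lambda'=\Lambda+8$ and $\ell=1+\log T$. Since $\Delta_k^2\le4$, we have $(N_k+\zeta)(\Delta_k^2)\le\Lambda'$.

The triangle inequality in $\mathbb R^k$ gives $\sqrt{kq}\le\sqrt{N_k}+\sqrt Z$ pointwise. Insert this into Lemma A.2(3), and then apply Cauchy–Schwarz and Lemma A.2(2):
$$\mathcal E_k\le\frac\kappa{2\sqrt k}\sum_x\Big(\sqrt{p_kN_k}\,|z_k\Delta_k|+\sqrt{p_kZ}\,|\Delta_k|\Big)\le\frac\kappa2\sqrt{\frac{\Lambda'}k}\big(2\sqrt{\mathcal E_k}+\sqrt{b_k}\big),$$
where $b_k=\sum_{x:Z(x)>0}Zp_k/(N_k+\zeta)$.

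We have $p_k/(N_k+\zeta)\le\log\frac{N_k+\zeta}{N_{k-1}+\zeta}$. Telescoping and Jensen's inequality give
$$\sum_kb_k\le\|Z\|_1\sum_{x:\zeta(x)>0}\zeta\log(1+N_T/\zeta)\le2S\log(1+T)\le2S\ell .$$
Sum the bound on $\mathcal E_k$, using Cauchy–Schwarz and $\sum_k1/k\le\ell$. This gives $S\le\frac\kappa2(2+\sqrt2)\ell\sqrt{\Lambda'S}$. Hence $\sum_kD(f_k)\le S\le3\kappa^2\Lambda'\ell^2$. ∎

**Proof of Corollary 5.5(a).** Fix $h$, $f\in\mathcal F_h$, and $g\in\mathcal F_{h+1}$, where $V_g=R$ if $h=H$. In game $j$, define
$$r_j=(f-\mathcal Tg)(s_h,u_h),\qquad n_j=V_g(s_{h+1})-\mathcal Tg(s_h,u_h).$$
The excess squared loss of $f$ over $\mathcal Tg$ is $Y_j=r_j^2-2r_jn_j$. Let $\mathbb E_j$ denote expectation given the earlier games. Hoeffding's lemma for $n_j$ and the bound $r_j^2\le4$ give
$$\mathbb E_je^{-Y_j/4}\le\mathbb E_je^{-r_j^2/8}\le1-\mathbb E_jr_j^2/16\le e^{-\mathbb E_jr_j^2/16}.$$
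Thus $\exp\sum_{j<k}(\mathbb E_jr_j^2/16-Y_j/4)$ is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta$,
$$\sum_{j<k}\mathbb E_jr_j^2\le4\sum_{j<k}Y_j+16\log(HM^2/\delta)\quad\text{for all }k,h,f,g .$$
By completeness $\mathcal Tg\in\mathcal F_h$, so the least-squares choice has $\sum_{j<k}Y_j\le0$. Averaging over $h$ gives the hypothesis of Theorem 5.4. ∎

**Proof of Corollary 5.5(b).** We use the averaging identity of Vieillard et al. (2020). Let $\omega=\alpha/(\alpha+\beta)$, so that $f_k=(1-\omega)f_{k-1}+\omega Q_k$ is a critic. If $\pi_{k-1}=\pi_{f_{k-1}}$, then (2) shows that the unnormalized update equals
$$\pi_{\rm ref}\exp\big(\sigma(f_k-(1-\omega)V_{f_{k-1}})/\alpha\big).$$
Hence $\pi_k=\pi_{f_k}$ and $\omega U_k=V_{f_k}-(1-\omega)V_{f_{k-1}}$. The last identity also holds at terminal states, so $\Delta_{f_k}=(1-\omega)\Delta_{f_{k-1}}+\omega\epsilon_k$.

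Let $\Lambda_k=\sum_{j<k}p_{f_j}(\Delta_{f_k}^2)$ for $k\ge1$. Then $\Lambda_1=0$, and convexity gives $\Lambda_k\le(1-\omega)(\Lambda_{k-1}+4)+\omega\Lambda_0$ for $k\ge2$. By induction, $\Lambda_k\le\Lambda_0+4\beta/\alpha$. ∎

# Part II: Lower Bounds and Consequences

## E. Lower Bounds

**Proof of Theorem 5.6.** Put $K=e^{2/\alpha}\ge e^4$ and $m=\lfloor K/(33\varepsilon)\rfloor$. Then $m\ge K$ and $m\ge K/(34\varepsilon)$, so the budget is at most $dm/8$.

The maximizer makes one move, with a uniform reference over $d$ blocks of $m$ actions. In each block, one independently and uniformly chosen action wins, and all other actions lose. Thus $|\mathcal F|=m^d$. Each winning action has equilibrium probability $\theta=K/(d(K+m-1))\ge K/(2dm)$.

Call a block *open* if the learner queries at most $m/2$ of its actions and misses the winner. At most $d/4$ blocks receive more than $m/2$ queries. Each of the first $m/2$ distinct queries to a block finds its winner with conditional probability at most $2/m$, so such queries find at most $d/4$ winners in expectation. The expected number of open blocks is therefore at least $d/2$.

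Condition on the transcript and the learner's randomness. The winner of an open block is uniform over at least $m/2$ actions. So the output $\pi$ gives the winners of the open blocks expected total mass at most $2/m$. Using $(\sqrt\theta-\sqrt p)^2\ge\theta/2-p$,
$$\mathbb E\,\mathrm{Hel}^2(P_\pi,P^*)\ge\frac12\Big(\frac d2\cdot\frac K{4dm}-\frac2m\Big)\ge\frac K{32m}>\varepsilon .\qquad∎$$

**Proof of Proposition 6.2.** **Step 1: The games.** The minimizer chooses among $n=\lfloor e^{\ell^2/4}\rfloor$ branches, with a uniform reference. Each branch has $\ell$ stages, at which the maximizer either quits with outcome $-1$ or continues. The reference probability $r$ of continuing solves $re^{\ell/2}+(1-r)e^{-\ell}=1$, so $r\le e^{-\ell/2}$.

In an *ordinary* branch, continuing ends the game with outcome $+1$ with probability $1/2$. Otherwise it leads to the next stage, or to outcome $0$ after the last stage. By the choice of $r$, $V^*=0$ at every stage, and $\mu^*$ quits with probability at most $e^{-\ell}$.

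One unknown branch is a *trap*. There, continuing always leads onward and the final outcome is $-1$. The class consists of the $n$ resulting functions $Q^*$. Let $\varepsilon=\alpha2^{-\ell}/32$. Since $n\ge32(2e)^\ell$ for $\ell\ge9$,
$$V^*(s_1)=-\alpha\log\frac{n-1+e^\ell}n\ge-\frac{\alpha e^\ell}n\ge-\varepsilon .$$

**Step 2: Bold and timid branches.** For a policy $\mu$ and a branch, let $x$ be the product of its $\ell$ probabilities of continuing. Call the branch *bold* if $x>1/2$ and *timid* otherwise. In an ordinary branch, $\mu^*$ has $x\ge1-\ell e^{-\ell}\ge3/4$.

By (5), the regularized payoff of $\mu$ in an ordinary branch is $-\alpha$ times its expected cumulative divergence from $\mu^*$. Chance stopping reduces each reach probability by a factor of at most $2^\ell$. So this divergence is at least $2^{-\ell}$ times the divergence between the two laws of the quitting time in the absence of chance stopping. By Pinsker's inequality, a timid ordinary branch pays at most $-\alpha2^{-\ell}/8=-4\varepsilon$.

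Every ordinary branch pays at most $0$, and the trap pays at most $-1$. If at least half the branches are timid, the uniform minimizer therefore obtains $J\le-2\varepsilon$.

If the trap is bold, the cumulative divergence of $\mu$ from the reference there is at least $x\log r^{-\ell}-\log2\ge\ell^2/4-\log2$. A minimizer who always chooses the trap obtains
$$J\le-1-\alpha(\ell^2/4-\log2)+\alpha\log n\le-1/2 .$$
In either case, $V^*(s_1)-\min_\nu J(\mu,\nu)\ge\varepsilon$.

**Step 3: Hiding the trap.** Run the learner on the game with no trap, and choose the trap uniformly and independently. If the trap is among the at least $7n/8$ unqueried branches, the run on the true game can be coupled to be identical. If at least half the branches of the output are timid, all these choices cause failure. Otherwise, at least $3n/8$ branches are both bold and unqueried, and these cause failure. ∎

## F. Consequences for Game Playing

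Summing (5) along a play gives, for all $\mu$ and $\nu$,
$$J(\mu^*,\nu)=V^*(s_1)+\alpha D_{\rm KL}(P_{\mu^*,\nu}\|P^*),\qquad J(\mu,\nu^*)=V^*(s_1)-\alpha D_{\rm KL}(P_{\mu,\nu^*}\|P^*).\tag{12}$$

**Proof of Proposition 6.1.** The probability of a play factors as $c(\tau)\mu(\tau)\nu(\tau)$. From $\nu^*+\nu'\ge2\sqrt{\nu^*\nu'}$ we obtain the Pythagorean inequality of Bar-Yossef et al. (2004):
$$\mathrm{Hel}^2(P_{\mu,\nu^*},P^*)+\mathrm{Hel}^2(P_{\mu,\nu'},P_{\mu^*,\nu'})\le2\,\mathrm{Hel}^2(P_{\mu,\nu'},P^*)\le2\varepsilon .$$
Let $\varphi=(1-\mu(\tau)/\mu^*(\tau))_+\in[0,1]$. For any $\nu$, $\mathbb E_{\mu^*,\nu}\varphi$ is the total variation distance between $P_{\mu,\nu}$ and $P_{\mu^*,\nu}$. Since total variation is at most $\sqrt2\,\mathrm{Hel}$, we get $\mathbb E_{P^*}\varphi\le2\sqrt\varepsilon$. By the Donsker–Varadhan inequality,
$$\mathbb E_{\mu^*,\nu}R-\mathbb E_{\mu,\nu}R\le2\mathbb E_{\mu^*,\nu}\varphi\le\alpha D_{\rm KL}(P_{\mu^*,\nu}\|P^*)+\alpha\log\mathbb E_{P^*}e^{2\varphi/\alpha}.$$
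Convexity gives $e^{2\varphi/\alpha}\le1+e^{2/\alpha}\varphi$, so the last term is at most $2\alpha e^{2/\alpha}\sqrt\varepsilon$. Substituting (12) proves the claim. ∎

**Proof of Corollary 6.3.** Let $\mu$ be minimax-optimal with net cost at most $W$. By (12), $V^*(s_1)\ge J(\mu,\nu^*)\ge v-\alpha W$. Symmetrically, $V^*(s_1)\le v+\alpha W$.

Choose $T$ in Theorem 5.2 so that $\mathbb E D(f)\le1/32$. Markov's inequality gives $D(f)<1/8$ with probability at least $3/4$, and on this event $|V_f(s_1)-V^*(s_1)|<\alpha$. ∎

**Effective resistance.** Let the winner choose each winning move with probability $\pi_{\rm ref}(u|s)\rho(s)/\rho(su)$. By backward induction, its net cost from $s$ is $\log\rho(s)$. At its own move, every chosen action contributes $\log(\rho(s)/\rho(su))+\log\rho(su)$. At the loser's move, the Gibbs formula gives $\log\sum_u\pi_{\rm ref}(u|s)\rho(su)$. The loser's reference policy is minimax-optimal and has net cost at most $0$.

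**The example of Section 6.2.** Use primes for the next state along $w$. The recursions are $\rho=2\rho'$ at the maximizer's states and $\rho=(\rho'+1)/2$ at the minimizer's states. Thus $\rho\le\rho_1:=H/2+1$ along $w$, with equality at $s_1$.

Put $K=e^{2/\alpha}=e^2\rho_1^2$ and $c=e^{(1-V^*)/\alpha}$. At the maximizer's states, $1/c=(1/c'+1/K)/2$, and $w$ is followed with probability $c/(2c')=K/(K+c')$. At the minimizer's states, $c=(c'+1)/2$, and $w$ is followed with probability $c'/(2c)$. Comparing the recursions gives $c\le\rho$.

Let $\Pi_+$ and $\Pi_-$ be the products of these probabilities for the two players. Then $\Pi_+\ge1-H\rho_1/(2K)\ge1-e^{-2}$, and telescoping gives $\Pi_+/\Pi_-=c(s_1)\le\rho_1$. Hence
$$P^*(w)=\Pi_+\Pi_-\ge(1-e^{-2})^2/\rho_1\ge1/(H+2).$$
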